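# Investigating Denaturation as a Source of Information in Cryo-EM

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-supervised denoising of denatured movies, the damage that accumulates between frames is treated as a cost. We ask whether it can instead make the undamaged object easier to estimate. We show that it can when the movies have unknown orientations, as they do in cryo-electron microscopy. Under uniform orientations and noise level $\sigma$, a generic molecule that does not denature requires $M\gg\sigma^6$ movies. We prove that $M\gg\sigma^4$ is necessary and sufficient when the molecule undergoes a generic, unknown, smooth combination of decay, deformation and blur. For real-analytic denaturation with irrotational motion, this improvement occurs exactly when the denaturation has at most one nontrivial symmetry. In a band-limited model with two frames, an algorithm built from linear algebra attains the minimax squared error $\sigma^4/(MG_\phi)$ once the gap $G_\phi$ between the damaged and undamaged molecule is at least of order $\sigma^{-2}$.

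## 1 Introduction

Self-supervised denoising estimates a clean image from noisy observations alone. Noise2Noise [1] does so with pairs of frames that show the same signal. Waida et al. [2] let the signal change between the frames. In their model, the frame at time $t$ has mean $\phi_t(x_0)$ for an unknown *denaturation* $\phi_t$, and the goal is the undamaged $x_0$. Their error bound [2, Theorem 1] contains the additive term
$$G_\phi=\|\mathbb E_\tau[\phi_\tau(x_0)]-x_0\|^2,$$
and their experiments show accuracy falling as denaturation speeds up.

One practical source of such data is cryo-electron microscopy (Cryo-EM). The beam damages each particle while its movie is recorded, and the final aim is a three-dimensional reconstruction [2, Remark 1]. Each movie shows the molecule in a different, unknown orientation. When the orientations are uniform, the second moment of the images leaves an orthogonal matrix undetermined in every spherical harmonic degree [3]. Higher moments are then needed, so the number of images must grow faster than $\sigma^6$ at noise level $\sigma$ [4, 5].

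The first line of work regards damage as a loss, and the second leaves it out. The following question does not seem to have been asked: *can a molecule that denatures in an unknown way be easier to reconstruct than one that does not denature at all?* We answer it affirmatively. Our contributions are as follows.

- We determine which molecules are consistent with the correlation between the first frame and the frames just after it. For a generic molecule and a nondegenerate denaturation, the only ambiguity beyond a global orthogonal map comes from the symmetries of the denaturation (Theorem 1).
- We show that generic denaturation lowers the sample complexity to $\sigma^4$, with no sparsity, band limit, reference structure or noise model. If the symmetry group of the denaturation has three or more elements, the $\sigma^6$ barrier remains (Theorem 2).
- For band-limited molecules with polynomial damage, we give an explicit algorithm and a matching lower bound. The gap $G_\phi$ appears in the *denominator* of the minimax risk (Theorem 3).

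## 2 Preliminaries

We first add orientations to the model of [2], and then recall the obstruction that they create.

### 2.1 Problem Setting

Let $\mathbb B$ be the open unit ball of $\mathbb R^3$, and write points as $p=r\omega$ with $\omega\in S^2$. Densities belong to the Hilbert space $\mathcal E$ with norm $\|x\|^2=\int(1+|p|^2)x(p)^2dp$. By the Cauchy–Schwarz inequality, the tomographic projection $\Pi x=\int x(\cdot,\cdot,p_3)\,dp_3$ is bounded from $\mathcal E$ to $L^2(\mathbb R^2)$. The group $O(3)$ acts by $Rx=x\circ R^{-1}$. Neither global orientation nor handedness can be identified, so we measure error by
$$d(x,x')=\min_{R\in O(3)}\|Rx-x'\|.$$

Fix an integer $m\ge2$, and let $\mathcal X=H_0^m(\mathbb B)$ be the Sobolev space of undamaged molecules. The molecule at time $t\in[0,1]$ is $x_t=\phi_t(x_0)$. Each of $M$ independent movies has an unobserved, uniformly distributed $R\in SO(3)$. It supplies the pair of frames $(y_0,y_\tau)$ used in the loss of [2], where the observed time $\tau$ is uniform on $(0,1]$ and independent of $R$. A frame is a random linear functional on $L^2(\mathbb R^2)$.

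**Assumption 1.** For some $\sigma\ge1$, the following hold.

**(A)** Given $(R,\tau)$, for $t\in\{0,\tau\}$ and $u\in L^2(\mathbb R^2)$, the variable $y_t(u)$ has mean $\int u\,\Pi Rx_t$ and variance at most $\sigma^2\|u\|_2^2$.

**(B)** We have $x_0\in\mathcal X$, the path $t\mapsto x_t$ is bounded and measurable in $\mathcal E$, and $\|x_t-x_0-tDx_0\|=o(t)$ as $t\downarrow0$. Here
$$D=\kappa\Delta+v\cdot\nabla-\lambda,\tag{1}$$
where the functions $\kappa,\lambda$ and the vector field $v$ are unknown and smooth on $\overline{\mathbb B}$.

**(C)** Given $(R,\tau)$, the frames $y_0$ and $y_\tau$ are independent.

These conditions parallel those of [2, Assumption 1]. The three terms in (1) describe blur, deformation and decay. They may depend on $x_0$ in any way, and they constrain $\phi_t$ only to first order at $t=0$. By *Gaussian noise* we mean white Gaussian noise of level $\sigma$.

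### 2.2 Background from Technical Viewpoints

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(S^2)$ for the uniform probability measure, and let $\Delta_S$ be the Laplacian of the sphere. Let $\mathcal H_\ell$ be the real spherical harmonics of degree $\ell$, with projector $P_\ell$. We write $x(r)$ for the function $\omega\mapsto x(r\omega)$, and define
$$\bar x(r)=\langle x(r),1\rangle,\qquad \Gamma_\ell(x,x')(r,r')=\langle P_\ell x(r),P_\ell x'(r')\rangle .$$

Let $\mathcal U$ be the group of orthogonal operators on $L^2(S^2)$ that preserve every $\mathcal H_\ell$ and fix the constants. It contains $O(3)$, and it acts on densities one shell at a time. On each $\mathcal H_\ell$, an element of $\mathcal U$ is a linear combination of rotations, by Burnside's theorem. It therefore commutes with the Fourier transform and acts isometrically on $\mathcal E$ and $\mathcal X$.

The next lemma is Kam's observation [3], in the form that we need.

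**Lemma 1.** *Assume (A) and (C), and that $\sup_t\|x_t\|\le B$.*

*(a) Let $\ell\ge0$ and $\rho,\rho'\in C_c^\infty(0,1)$. There is a linear statistic $Z_0$ of $y_0$ and a bilinear statistic $Z$ of $(y_0,y_\tau)$, depending only on $\ell,\rho,\rho'$, such that*
$$\mathbb EZ_0=\int\rho\,\bar x_0,\qquad \mathbb E[Z\mid\tau]=\iint\rho(r)\rho'(r')\,\Gamma_\ell(x_0,x_\tau),\qquad \mathbb E[Z_0^2+Z^2\mid\tau]\le C\sigma^4.$$
*The constant $C$ depends only on $B,\ell,\rho,\rho'$.*

*(b) For $U\in\mathcal U$, the processes $(\Pi Rx_t)_t$ and $(\Pi RUx_t)_t$ have the same first and second moments.*

Part (b) is the source of the $\sigma^6$ barrier. It also shows that the right-continuity assumed in [2] cannot remove the barrier, because $(Ux_t)$ is right-continuous whenever $(x_t)$ is. What condition (B) adds is that damage acts *locally in space*. A typical $U\in\mathcal U$ does not respect locality.

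## 3 A Time-Aware Second Moment

### 3.1 Definition

The time-aware loss of [2] is $\mathbb E\|f(y_0,\tau)-y_\tau\|^2$. If $f$ is affine in the image, the two frames interact in this loss only through the cross-moment $\mathbb E[y_0\otimes y_t]$. By (C), noise does not bias this moment. We keep its value and its slope as $t\downarrow0$, together with the mean of the first frame. In view of Lemma 1, these amount to the *signature*
$$\Phi(x_0,D)=\Big(\bar x_0,\ \big(\Gamma_\ell(x_0,x_0)\big)_{\ell\ge0},\ \big(\Gamma_\ell(x_0,Dx_0)\big)_{\ell\ge0}\Big).\tag{2}$$
A static molecule provides the first two entries. The third is due to denaturation.

### 3.2 Relations to the Previous Work

We know of three routes to reconstruction from second moments.

The first restricts the molecule. It may be a sum of point masses [6], be sparse in a generic basis [7], or lie in a generic linear image of a low-dimensional semi-algebraic set [8]. Our molecules form a dense $G_\delta$ subset of a full Sobolev space. The transversality theorem of [8] does not cover even our band-limited model, because the set of admissible movies is a specific set and not a generic linear image of one.

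The second route uses non-uniform orientations [9]. Kileel et al. [10] prove uniqueness for band-limited molecules from two datasets with different orientation distributions. Bendory et al. [11] give a provable algorithm for the model without projection. See [12] for further recent work on moment inversion for static molecules. We use a single dataset with uniform orientations, where no method for unrestricted static molecules can avoid the $\sigma^6$ barrier.

The third route uses side information. The work closest to ours is the *orthogonal replacement* of Bhamre, Zhang and Singer [13], which recovers two structures whose difference is *known*. Our difference $Dx_0$ is unknown. We use instead that it is local and that both frames share an orientation.

The idea of exploiting damage comes from crystallography, where site-specific radiation damage is used for phasing [14]. Cross-correlations between unknown signals are also used in vectorial phase retrieval [15]. Among our tools, Lemma 2 is inspired by the notion of true roughness for rough paths [16]. Lemma 3 is related to the theorem that an order isomorphism intertwining two Laplacians comes from an isometry [17], although we have no positivity to use. Recovering one harmonic degree at a time is known as frequency marching [4, 11]. Our lower bounds use the standard moment expansion of [4, 5, 18].

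## 4 Theoretical Analysis

We first study the exact signature and then its empirical version. All proofs are in Appendix A.

### 4.1 On Population Moments

For $x\in\mathcal X$, the curve $r\mapsto x(r)\in L^2(S^2)$ is of class $C^{m-1}$ on $(0,1)$. We call $x$ **rough** if $w=0$ is the only $w\in C^\infty((0,1);L^2(S^2))$ for which $r\mapsto\langle x(r),w(r)\rangle$ is of class $C^m$. Informally, a rough molecule has finer structure than the damage that acts on it.

Let $\operatorname{Sym}(D)=\{h\in O(3):hD=Dh\}$. Let $\mathcal S(D)$ be the set of restrictions to the spheres of radius $r\in(0,1)$ of the three functions
$$\kappa,\qquad p\cdot v,\qquad 2\lambda+\operatorname{div}v,\tag{3}$$
regarded as functions on $S^2$. We call $D$ **nondegenerate** if, for some $f,g\in\mathcal S(D)$, one of the maps $(f,g)$ and $(f,|\nabla_Sf|^2)$ has rank two at some point of $S^2$.

**Proposition 1.**

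*(a) The rough molecules contain a dense $G_\delta$ subset of $\mathcal X$.*

*(b) For an open dense set of coefficients in $C^\infty(\overline{\mathbb B})$, the operator $D$ is nondegenerate and $\operatorname{Sym}(D)=\{I\}$.*

*(c) Suppose that the coefficients are real-analytic in $\mathbb B$ and that $v$ is a gradient. If $D$ is degenerate, then $\operatorname{Sym}(D)$ contains all rotations about some axis.*

**Theorem 1.** *Let $x_0$ be rough and let $D$ be nondegenerate. Let $x_0'\in\mathcal X$ be arbitrary, and let $D'$ be any operator of the form (1). Then $\Phi(x_0',D')=\Phi(x_0,D)$ if and only if*
$$x_0'=RVx_0,\qquad D'=RDR^{-1}$$
*for some $R\in O(3)$ and some $V\in\mathcal U$ in the linear span of $\operatorname{Sym}(D)$. The signature determines $x_0$ up to $O(3)$ if and only if $|\operatorname{Sym}(D)|\le2$.*

Thus a single unknown asymmetric denaturation fixes all of the infinitely many missing orthogonal matrices. The operator $D$ is recovered as well.

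### 4.2 On Empirical Moments

We fix the path $(x_t)$ and let $(M,\sigma)$ vary along a sequence. An estimator is *consistent* if $d(\hat x_0,x_0)\to0$ in probability.

**Theorem 2.** *Suppose that Assumption 1 holds and that $x_0$ is rough.*

*(i) Let $B>0$, and let $\mathcal D$ be a set of operators (1) whose coefficients form a compact set in $C^\infty(\overline{\mathbb B})$. There is an estimator, depending only on the data and on $(B,\mathcal D,\sigma)$, with the following property. It is consistent whenever $M/\sigma^4\to\infty$, provided that $\|x_0\|_{H^m}\le B$ and that $D\in\mathcal D$ is nondegenerate with $|\operatorname{Sym}(D)|\le2$.*

*(ii) For every $D$, there is a second path satisfying (B), with the same $D$ and a rough initial molecule, such that under Gaussian noise no estimator is consistent for both paths when $M=O(\sigma^4)$.*

*(iii) If $|\operatorname{Sym}(D)|\ge3$, then (ii) holds with $M=O(\sigma^6)$.*

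Part (iii) includes the static case $D=0$. By Proposition 1(a,b), parts (i) and (ii) apply to a generic molecule under a generic denaturation. Proposition 1(c) turns the theorem into a dichotomy.

**Corollary 1.** *Let $x_0$ be rough, let the coefficients of $D$ be real-analytic, and let $v$ be a gradient. In the sense of Theorem 2, if $|\operatorname{Sym}(D)|\le2$, then $M/\sigma^4\to\infty$ is necessary and sufficient for reconstruction. Otherwise $M/\sigma^6\to\infty$ is necessary.*

## 5 Denaturation-Induced Retrieval

Theorem 2 gives neither a rate nor an efficient estimator. We now obtain both in a finite-dimensional model with two frames at a fixed lag.

**Model.** Fix integers $L>K\ge2$. Let $\mathcal A\subset C[0,1]$ be any finite-dimensional space of radial profiles with
$$\dim\mathcal A\ge(K+1)(2K+1)(2L+1).$$
The molecule $x_0$ belongs to $\mathcal A\otimes\bigoplus_{\ell\le L}\mathcal H_\ell$ and vanishes outside $\mathbb B$. We keep (A) and (C), set $\tau=1$, and replace (B) by
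$$x_1=qx_0,\qquad q=1-\epsilon\lambda.$$
Here $\epsilon\in[0,1/2]$, and $\lambda$ is a polynomial of degree at most $K$ with $\sup_{\mathbb B}|\lambda|<1$. Both are unknown. The gap is $G_\phi=\epsilon^2\|\lambda x_0\|^2$.

Write $q(r\omega)=\sum_{k\le K}r^kq_k(\omega)$, and let $Q^k_{\ell'\ell}:\mathcal H_\ell\to\mathcal H_{\ell'}$ be the map $b\mapsto P_{\ell'}(q_kb)$. For $\ell\le L$, define $X_\ell,Y_\ell:\mathcal H_\ell\to L^2(0,1)$ by $X_\ell b=\langle x_0(\cdot),b\rangle$ and $Y_\ell b=\langle x_1(\cdot),b\rangle$. Viewing the kernel $\Gamma_\ell=\Gamma_\ell(x_0,x_1)$ as an operator, we have
$$\Gamma_\ell=Y_\ell X_\ell^*,\qquad Y_\ell=\sum_{k,\ell'}r^kX_{\ell'}Q^k_{\ell'\ell}.\tag{4}$$
Such sums run over $0\le k\le K$ and $0\le\ell'\le L$ with $|\ell'-\ell|\le K$.

Let $\Omega$ be the set of pairs $(x_0,\lambda)$ that satisfy two conditions.

**(I)** For each $\ell\le L$, the map $(b_{k\ell'})\mapsto\sum_{k,\ell'}r^kX_{\ell'}b_{k\ell'}$ is injective.

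**(II)** The vector $e=\nabla\lambda(0)$ is nonzero and is not an eigenvector of $\nabla^2\lambda(0)$. The quadratic form $\nabla^2\lambda(0)$, restricted to $e^\perp$, is not a multiple of $|p|^2$.

We describe the algorithm for exact values of $\bar x_0$ and $\Gamma_\ell$, with $\epsilon>0$.

**Separating Damage from Structure.** By (I) and $Q^0_{\ell\ell}=q(0)I$, both $X_\ell$ and $Y_\ell$ are injective. A singular value decomposition of $\Gamma_\ell$ therefore gives an isometry $E_\ell$ from $\mathcal H_\ell$ onto the range of $X_\ell$. By polar decomposition, $X_\ell=E_\ell N_\ell U_\ell$ for an unknown positive definite $N_\ell$ and an unknown orthogonal $U_\ell$.

Next, solve the linear system
$$\Gamma_\ell E_\ell=\sum_{k,\ell'}r^kE_{\ell'}T^k_{\ell'\ell}.$$
By (4) and (I), its unique solution is
$$T^k_{\ell'\ell}=N_{\ell'}\tilde Q^k_{\ell'\ell}N_\ell,\qquad\text{where}\quad\tilde Q^k_{\ell'\ell}=U_{\ell'}Q^k_{\ell'\ell}U_\ell^* .$$
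This yields $q(0)=T^0_{00}/\|\bar x_0\|_2^2$, then $N_\ell=(T^0_{\ell\ell}/q(0))^{1/2}$, and then every $\tilde Q^k_{\ell'\ell}$.

**Retrieving the Orthogonal Matrices.** The sign $U_0$ is read from $\bar x_0=X_01$. Every orthogonal map of $\mathcal H_1$ comes from $O(3)$, so after transforming $(x_0,q)$ we may assume $U_1=I$. Divide $q_1,q_2$ and all the blocks $\tilde Q^1,\tilde Q^2$ by the known number $\|\tilde Q^1_{10}\|=\epsilon|e|/\sqrt3$.

The block $\tilde Q^1_{10}$ now gives $q_1$. The block $\tilde Q^2_{11}$ gives $q_2=\omega^\top J\omega$, because
$$\langle\omega_i,q_2\omega_j\rangle=(\delta_{ij}\operatorname{tr}J+2J_{ij})/15 .$$
The remaining matrices follow from the relations
$$U_\ell P_\ell(q_kb)=\tilde Q^k_{\ell\ell'}U_{\ell'}b,\qquad b\in\mathcal H_{\ell'},\quad k\in\{1,2\}.\tag{5}$$
These give $U_2$ successively on the vectors
$$P_2q_2,\qquad P_2(q_1\omega_i),\qquad P_2\big(q_2P_2(q_1\omega_i)\big),\qquad i=1,2,3.\tag{6}$$
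For $\ell=3,\dots,L$ in turn, they give $U_\ell$ on
$$P_\ell(q_1\mathcal H_{\ell-1})+P_\ell(q_2\mathcal H_{\ell-2}).\tag{7}$$
We will show that (6) and (7) span $\mathcal H_2$ and $\mathcal H_\ell$, respectively.

**Prediction.** The output $\hat x_0$ is the molecule with $X_\ell=E_\ell N_\ell U_\ell$. With data, we estimate $\bar x_0$ and $\Gamma_\ell$ by averaging the statistics of Lemma 1. We keep $2\ell+1$ singular vectors, solve each linear system by least squares, and symmetrize before taking square roots. If a step is undefined, we output zero. Given the empirical moments, the cost is polynomial in $L$ and $\dim\mathcal A$.

**Theorem 3.** *The set $\Omega$ is open and has full measure. Let $\Theta\subset\Omega$ be compact with nonempty interior. There are constants $c,C>0$, independent of $M,\sigma,\epsilon$, such that for $\epsilon\in(0,1/2]$,*
$$\sup_\Theta\mathbb E\big[d(\hat x_0,x_0)^2\wedge1\big]\le C\,\frac{\sigma^4}{M\epsilon^2}.$$
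*Under Gaussian noise and for $\epsilon\in[0,1/2]$, every estimator $\tilde x_0$ satisfies*
$$\sup_\Theta\mathbb E\big[d(\tilde x_0,x_0)^2\wedge1\big]\ge c\,\min\Big\{1,\frac{\sigma^6}{M(1+\epsilon^2\sigma^2)}\Big\}.$$

On $\Theta$ we have $G_\phi\asymp\epsilon^2$. For $\epsilon\ge1/\sigma$, the minimax risk is therefore of order
$$\min\Big\{1,\ \frac{\sigma^4}{M\,G_\phi}\Big\}.$$
The algorithm attains it without knowing $\epsilon$, $\lambda$, $\sigma$ or the noise distribution. Denaturation improves the order of the static bound $\sigma^6/M$ precisely when $\sigma^2G_\phi\to\infty$. There is no conflict with [2, Theorem 1], which concerns frames that are already aligned.

## 6 Examples

We apply the results to three denaturations of a rough molecule.

**Uniform Blur and Fading.** Let $\kappa$ and $\lambda$ be constant, and let $v=0$. Then $\operatorname{Sym}(D)=O(3)$, and the $\sigma^6$ barrier remains. A model of damage as isotropic attenuation of spatial frequencies therefore misses the effect studied here.

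**Squeezing.** The toy data of [2] turn a disc into an ellipse. A three-dimensional analogue is $x_t(p)=x_0(e^{tJ}p)$, with $J$ diagonal and having distinct entries. Then $v=Jp$ and $\operatorname{Sym}(D)=\{\pm1\}^3$, so $D$ is nondegenerate by Proposition 1(c).

The operators $V$ in Theorem 1 choose a sign on each of the seven nontrivial parity classes. Two of them give congruent molecules exactly when they differ by an element of $\operatorname{Sym}(D)$. Hence the signature leaves exactly $2^7/8=16$ candidates. Adding to $v$ a constant vector with three nonzero entries removes the symmetry, and then $M\gg\sigma^4$ suffices.

**An Isotropic Law.** Suppose that mass is lost at a rate given by the surrounding density, so that $\partial_tx=-(\gamma*x)x$ for a centered isotropic Gaussian $\gamma$. This law prefers no direction. The rate $\lambda=\gamma*x_0$ is real-analytic, and any symmetry of it is a symmetry of $x_0$. A rough molecule has no nontrivial symmetry, so $M\gg\sigma^4$ suffices by Corollary 1. Here the molecule itself supplies the asymmetry.

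## 7 Conclusion

When movies have unknown orientations, unknown local damage lowers the sample complexity of reconstructing the undamaged molecule from at least $\sigma^6$ to $\sigma^4$. The information lies in the correlation between frames, the same quantity on which the time-aware loss is trained. Several limitations remain.

- We assumed centered particles, uniform orientations and no contrast transfer function. We also assumed that the mean damage is the same for all particles in the frame of the molecule.
- Our constants depend on the resolution and may be large. We ran no numerical experiments and do not claim a gain at current noise levels.
- Outside the setting of Corollary 1, we have not classified the degenerate operators with $|\operatorname{Sym}(D)|\le2$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\mathcal T=C_c^\infty(\mathbb B\setminus\{0\})$. Each $U\in\mathcal U$ commutes with $\Delta_S$, so it preserves $C^\infty(S^2)$ and $\mathcal T$. On $\mathcal T$, it commutes with $\Delta$ and with multiplication by $r$. We identify functions with multiplication operators. We use three lemmas, which are proved in A.2.

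**Lemma 2.** *If $x_0$ is rough, $U\in\mathcal U$ and $UDx_0=D'Ux_0$, then $UD=D'U$ on $\mathcal T$.*

**Lemma 3.** *Let $U\in\mathcal U$, and let $F,F':S^2\to\mathbb R^2$ be smooth maps with $UF_j=F_j'U$ for $j=1,2$. If $F$ has rank two at some point, then $U$ is a finite linear combination of elements of $O(3)$.*

**Lemma 4.** *If $|\operatorname{Sym}(D)|\ge3$, there is $U\in\mathcal U$ that commutes with $D$ on $\mathcal X$ and satisfies $d(Ux_0,x_0)>0$ for every rough $x_0$.*

*Proof of Theorem 1.* If $x_0'$ and $D'$ have the stated form, then $D'x_0'=RVDx_0$ and $RV\in\mathcal U$. Hence the signatures agree.

Conversely, suppose that they agree. Taking $w$ constant in the definition of roughness shows that the shells $x_0(r)$ span a dense subspace of $L^2(S^2)$. In particular, the vectors $P_\ell x_0(r)$ span $\mathcal H_\ell$.

Families with equal Gram kernels differ by an orthogonal map. The first two entries of (2) therefore give $x_0'=Ux_0$ for some $U\in\mathcal U$. The third entry gives
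$$\big\langle P_\ell x_0(r),\,(Dx_0-U^*D'Ux_0)(r')\big\rangle=0$$
for all $\ell$ and almost all $(r,r')$. Thus $UDx_0=D'Ux_0$, and Lemma 2 applies.

Write $S\sim S'$ if $US=S'U$ on $\mathcal T$. This relation is preserved by sums, products and formal adjoints. We know that $r\sim r$, $\Delta\sim\Delta$ and $D\sim D'$. With $D_1=D-\kappa\Delta$, we have
$$[[D,r],r]=2\kappa,\qquad [D_1,r^2]=2\,p\cdot v,\qquad D_1+D_1^*=-(2\lambda+\operatorname{div}v).$$
The first identity gives $\kappa\sim\kappa'$, hence $D_1\sim D_1'$. It follows that each function in (3) is related to its counterpart for $D'$.

Apply these relations to products $\rho(r)b(\omega)$. For every $f\in\mathcal S(D)$, we obtain a smooth $f'$ with $Uf=f'U$ on $L^2(S^2)$. Since $[[\Delta_S,f],f]=2|\nabla_Sf|^2$, the same holds for $|\nabla_Sf|^2$. Nondegeneracy and Lemma 3 now give
$$U=\sum_{i=1}^nc_iR_i$$
with distinct $R_i\in O(3)$ and nonzero constants $c_i$.

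The identity $UD=D'U$ becomes
$$\sum_ic_i\,(R_iDR_i^{-1}-D')R_ig=0\qquad(g\in\mathcal T).$$
For a dense set of points $p$, the points $R_i^{-1}p$ are distinct. At such a point, taking $g$ supported near $R_i^{-1}p$ isolates the $i$-th term. Hence $R_iDR_i^{-1}=D'$ for every $i$. Each $R_1^{-1}R_i$ therefore lies in $\operatorname{Sym}(D)$, and we may take $R=R_1$ and $V=R_1^{-1}U$.

If $\operatorname{Sym}(D)=\{I\}$, then $V1=1$ forces $V=I$. If $\operatorname{Sym}(D)=\{I,h\}$, write $V=aI+a'h$. Then $V1=1$ gives $a+a'=1$, and orthogonality on the $(-1)$-eigenspace of $h$ gives $a-a'=\pm1$. So $V\in\{I,h\}$. In both cases $d(x_0',x_0)=0$. If $|\operatorname{Sym}(D)|\ge3$, Lemma 4 gives a pair $(Ux_0,D)$ with the same signature and $d(Ux_0,x_0)>0$. ∎

### A.2 Proofs of Lemmas 2, 3 and 4

*Proof of Lemma 2.* Fix $b\in C^\infty(S^2)$, and let $g=\rho(r)b(\omega)$ with $\rho\in C_c^\infty(0,1)$. The operator $U^*$ acts on each shell separately, so the Leibniz rule gives
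$$r^2(D^*U^*-U^*D'^*)g=\sum_{k=0}^2\rho^{(k)}(r)\,w_k(r),$$
where the $w_k\in C^\infty((0,1);L^2(S^2))$ do not depend on $\rho$.

Put $u_k=\langle x_0,w_k\rangle\in C^{m-1}(0,1)$. Integrating $UDx_0-D'Ux_0=0$ against $g$ shows that
$$u_2''-u_1'+u_0=0$$
in the sense of distributions. Then $u_2'$ equals $u_1$ minus a primitive of $u_0$, so $u_2\in C^m$. Roughness gives $w_2=0$. Next, $u_1'=u_0$ gives $u_1\in C^m$, so $w_1=0$. Finally $u_0=0$, so $w_0=0$.

Thus, for any $\psi\in\mathcal T$, the function $(UD-D'U)\psi$ is orthogonal to every such $g$. It must vanish. ∎

*Proof of Lemma 3.* For $z\in\mathbb R^2$, the multiplication operators $|F-z|^2$ and $|F'-z|^2$ are unitarily equivalent. One is invertible exactly when the other is, so $F(S^2)=F'(S^2)$.

This image has interior points, so by Sard's theorem it contains a regular value of $F$. By compactness, a small open disc $W$ around that value has a preimage $F^{-1}(W)=O_1\sqcup\dots\sqcup O_n$ such that each $F:O_i\to W$ is a diffeomorphism. Let $W_0$ be a smaller concentric open disc. On the nonempty open set $O'=F'^{-1}(W_0)$, define the smooth maps
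$$\theta_i=(F|_{O_i})^{-1}\circ F'.$$

Fix $\omega\in O'$ and put $z=F'(\omega)$. Suppose that a smooth $b$ vanishes on the fiber $F^{-1}(z)=\{\theta_i(\omega)\}_i$. Then $b=\sum_j(F_j-z_j)b_j$ for some smooth $b_1,b_2$. Near the fiber this is Hadamard's lemma. Away from it, take $b_j=(F_j-z_j)b/|F-z|^2$, and glue with a partition of unity. Consequently,
$$Ub(\omega)=\sum_j(F_j'(\omega)-z_j)\,Ub_j(\omega)=0.$$

Choose $\chi_i\in C_c^\infty(O_i)$ equal to one on $O_i\cap F^{-1}(W_0)$, and put $c_i=U\chi_i$. For an arbitrary smooth $b$, apply the preceding paragraph to $b-\sum_ib(\theta_i(\omega))\chi_i$. This gives
$$Ub=\sum_ic_i\cdot(b\circ\theta_i)\quad\text{on }O'.\tag{8}$$

Shrink $O'$ to a nonempty connected open set on which each $c_i$ vanishes either everywhere or nowhere. Discard the indices of the first kind. Applying (8) to both sides of $\Delta_SU(\chi_ib)=U\Delta_S(\chi_ib)$ gives
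$$\Delta_S\big(c_i\cdot(b\circ\theta_i)\big)=c_i\cdot(\Delta_Sb)\circ\theta_i\quad\text{on }O'.\tag{9}$$

Take $b=a^2$, where $a(\theta_i(\omega))=0$. At $\omega$, equation (9) reads $|\nabla_S(a\circ\theta_i)|^2=|\nabla_Sa|^2\circ\theta_i$. Hence $\theta_i$ is a local isometry, and so it is the restriction of some $R_i^{-1}\in O(3)$. Equation (9) now reduces to
$$(\Delta_Sc_i)\,R_ib+2\nabla_Sc_i\cdot\nabla_SR_ib=0$$
for all $b$. This forces $c_i$ to be constant on $O'$.

For $b\in\mathcal H_\ell$, both $Ub$ and $\sum_ic_iR_ib$ are spherical harmonics, and they agree on $O'$ by (8). They therefore agree everywhere. The spherical harmonics span a dense subspace, so the claim follows. ∎

*Proof of Lemma 4.* Suppose first that some $h\in\operatorname{Sym}(D)$ satisfies $h\ne h^{-1}$. Put $U=\exp(s(h-h^{-1}))$. This operator lies in $\mathcal U$ and commutes with $D$. For small $s>0$ we have $0<\|U-I\|<1$. On the other hand, every $R\in O(3)\setminus\{I\}$ moves some bump function off its own support, so $\|R-I\|\ge\sqrt2$. Hence $U\notin O(3)$.

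Otherwise, every element of $\operatorname{Sym}(D)$ is its own inverse, and the group is abelian. Choose distinct nontrivial elements $h,h'$, and put
$$U=(h+h'+hh'-I)/2.$$
Then $U^*=U$, $U^2=I$ and $U1=1$, and $U$ commutes with $D$. It sends a small bump at a generic point to four disjoint bumps, so again $U\notin O(3)$.

If $Ux_0=Rx_0$ for a rough $x_0$, then $U=R$, because the shells of $x_0$ span a dense subspace. Hence $d(Ux_0,x_0)>0$. ∎

### A.3 Proof of Theorem 2

We need the following standard bound [4, 18].

**Lemma 5.** *Let $\theta,\theta'$ be coupled random elements of a separable Hilbert space with norms at most $B$. Suppose that $\mathbb E\theta=\mathbb E\theta'$ and $\|\theta-\theta'\|\le\eta$. Put $\Lambda_k=\mathbb E\theta^{\otimes k}-\mathbb E\theta'^{\otimes k}$. After Gaussian noise of level $\sigma\ge1$ is added, their laws satisfy*
$$\mathrm{KL}\le C_B\big(\|\Lambda_2\|^2\sigma^{-4}+\eta^2\sigma^{-6}\big).$$

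*Proof.* Subtract the common mean. This leaves $\Lambda_2$ unchanged and at most doubles $B$. The density of the first law with respect to pure noise is
$$\pi(y)=\mathbb E_\theta\exp\big(y(\theta)/\sigma^2-\|\theta\|^2/(2\sigma^2)\big),$$
and similarly for $\pi'$. Jensen's inequality gives $\pi'\ge e^{-2B^2}$.

Under pure noise, the exponentials for fixed $\theta_1,\theta_2$ have inner product $\exp((\theta_1,\theta_2)/\sigma^2)$. Expanding it gives
$$\mathrm{KL}\le\chi^2\le e^{2B^2}\|\pi-\pi'\|_{L^2}^2=e^{2B^2}\sum_{k\ge2}\frac{\|\Lambda_k\|^2}{k!\,\sigma^{2k}}.$$
For $k\ge3$, use $\|\Lambda_k\|\le k(2B)^{k-1}\eta$. ∎

We combine Lemma 5 with the two-point bound [19, Theorem 2.2]. If the laws of one movie under two paths satisfy $M\cdot\mathrm{KL}\le a$, then under one of them every estimator has error at least $d(x_0,x_0')/2$ with probability at least $e^{-a}/4$.

*Proof of Theorem 2.* **(i)** Choose a countable family in $C_c^\infty(0,1)$ that is dense in $L^2$ of each compact subinterval with rational endpoints, using only members supported in that subinterval. Testing (2) against this family identifies $\Phi$ with a point of $\mathbb R^{\mathbb N}$. Let $\varrho$ be a metric for the product topology.

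The coordinates of $\bar x_0$ are estimated consistently by averages of $Z_0$. For a statistic $Z$ of Lemma 1, condition (B) gives $\mathbb E[Z\mid\tau=t]=a_0+a_1t+o(t)$. Here $a_0$ and $a_1$ are the corresponding coordinates of $\Gamma_\ell(x_0,x_0)$ and $\Gamma_\ell(x_0,Dx_0)$.

Let $Z^{(j)}$ and $\tau_j$ be the values for movie $j$, and put $\beta=(\sigma^4/M)^{1/4}\to0$. Define
$$\hat a_0=\frac1{M\beta}\sum_{j:\tau_j\le\beta}\Big(4-\frac{6\tau_j}\beta\Big)Z^{(j)},\qquad \hat a_1=\frac1{M\beta^2}\sum_{j:\tau_j\le\beta}\Big(\frac{12\tau_j}\beta-6\Big)Z^{(j)}.$$
Direct integration gives $\mathbb E\hat a_i=a_i+o(1)$. Both variances are $O(\sigma^4/(M\beta^3))=O(\beta)$. We thus obtain $\hat\Phi$ with $\varrho(\hat\Phi,\Phi(x_0,D))\to0$ in probability.

Give the ball $\{\|x\|_{H^m}\le B\}\subset\mathcal X$ its weak topology, which agrees with the $L^2$ topology by Rellich's theorem. Its product $\mathcal P$ with $\mathcal D$ is a compact metrizable space. Each coordinate of $\Phi$ is a polynomial in finitely many integrals $\int xg$ and $\int xD^*g$ with $g\in\mathcal T$. Hence $\Phi$ is continuous on $\mathcal P$.

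Let $(\hat x_0,\hat D)$ be the first element of a fixed dense sequence in $\mathcal P$ that minimizes $\varrho(\Phi(\cdot),\hat\Phi)$ to within $1/M$. By the triangle inequality, $\varrho(\Phi(\hat x_0,\hat D),\Phi(x_0,D))\to0$ in probability.

For any $\eta>0$, the set $\{(x,D')\in\mathcal P:d(x,x_0)\ge\eta\}$ is compact. By Theorem 1, the function $\varrho(\Phi(\cdot),\Phi(x_0,D))$ has no zero on this set, so it is bounded away from zero there. This proves consistency.

**(ii)** For a radial function $\rho$, write $D^*\rho=\sum_{k\le2}\rho^{(k)}(r)w_k(r)$ with smooth $w_k$. Orthogonality to $w_0(r),w_1(r),w_2(r)$ imposes three linear conditions on the five-dimensional space $\mathcal H_2$. On an interval where their rank is constant, they have a smooth nonzero solution.

Multiplying this solution by a bump function gives a nonzero $g\in\mathcal T$ with $\bar g=0$ and $\overline{Dg}=0$. Rescale $g$ so that $\|x_0+g\|\ne\|x_0\|$. The path $x_t'=x_t+g+tDg$ satisfies (B) with the same $D$. Its initial molecule is rough, and $d(x_0',x_0)>0$.

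Given $\tau$, the pairs $(\Pi Rx_0,\Pi Rx_\tau)$ and $(\Pi Rx_0',\Pi Rx_\tau')$ have equal means. Lemma 5 gives $\mathrm{KL}\le C\sigma^{-4}$, and the two-point bound applies.

**(iii)** Take $x_t'=Ux_t$, with $U$ from Lemma 4. This path satisfies (B) with the same $D$, and $Ux_0$ is rough. By Lemma 1(b), the first two moments agree given $\tau$. Lemma 5 gives $\mathrm{KL}\le C\sigma^{-6}$, and the two-point bound applies. ∎

### A.4 Proof of Theorem 3

**Genericity.** Condition (II) is the nonvanishing of a nonzero polynomial in the coefficients of $\lambda$. For each $\ell$, condition (I) is the nonvanishing of a Gram determinant that involves at most $n=(2K+1)(2L+1)$ radial profiles of $x_0$. It therefore suffices to find $A_1,\dots,A_n\in\mathcal A$ such that the functions $r^kA_j$, $0\le k\le K$, are linearly independent.

The $\mathbb R[r]$-module generated by $\mathcal A$ is finitely generated and torsion-free, so it has a basis $(e_i)$. Order the monomials $r^ae_i$ lexicographically by $(a,i)$. Gaussian elimination gives a basis of $\mathcal A$ with distinct leading monomials. At least $n$ of these have exponents $a$ in the same residue class modulo $K+1$. Their multiples by $1,r,\dots,r^K$ have distinct leading monomials, so they are independent.

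**Spanning.** By (II), we can choose coordinates in which $q_1$ is a nonzero multiple of $\omega_3$ and $q_2=\omega^\top J\omega$ satisfies
$$J_{12}=0,\qquad J_{11}\ne J_{22},\qquad (J_{13},J_{23})\ne0.$$

The vectors $P_2(q_1\omega_i)$ span $\omega_1\omega_3$, $\omega_2\omega_3$ and $\omega_3^2-1/3$. The vector $P_2q_2$ adds $\omega_1^2-\omega_2^2$. For the last direction, $\omega_1\omega_2$, we compute
$$\langle q_2\,\omega_2\omega_3,\omega_1\omega_2\rangle=\tfrac{2}{105}J_{13},\qquad\langle q_2\,\omega_1\omega_3,\omega_1\omega_2\rangle=\tfrac2{105}J_{23}.$$
One of these is nonzero, so (6) spans $\mathcal H_2$.

Now let $\ell\ge3$, and complexify. The standard complex harmonics $\mathsf Y_\ell^j$ satisfy
$$P_\ell(\omega_3\mathsf Y_{\ell-1}^j)=\sqrt{\frac{\ell^2-j^2}{4\ell^2-1}}\;\mathsf Y_\ell^j .$$
So (7) contains every $\mathsf Y_\ell^j$ with $|j|<\ell$. With $\zeta=\omega_1+i\omega_2$, the product $q_2\zeta^{\ell-2}$ equals $\frac14(J_{11}-J_{22})\zeta^\ell$ plus terms of azimuthal frequency between $\ell-4$ and $\ell-1$. These frequencies have modulus less than $\ell$. Hence (7) also contains $\zeta^\ell$ and its conjugate, and it equals $\mathcal H_\ell$. The algorithm is therefore correct for exact moments.

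**Upper Bound.** The moments $\bar x_0$ and $\Gamma_\ell$ lie in the known finite-dimensional spaces $\mathcal A$ and $\mathcal A\otimes\sum_{k\le K}r^k\mathcal A$. Their coordinates are finite linear combinations of the integrals in Lemma 1. The total estimation error $\delta$ therefore satisfies $\mathbb E\delta^2\le C\sigma^4/M$.

Since $q(0)\ge1/2$, the smallest nonzero singular value of $\Gamma_\ell$ is bounded below on the compact set $\Theta\times[0,1/2]$. By singular subspace perturbation [20], for small $\delta$ the computed isometry is within $C\delta$ of some exact choice of $E_\ell$. We compare the algorithm with its exact run for that choice.

The remaining steps of the first stage use pseudo-inverses of injective matrices, division by nonzero scalars, and roots and inverses of positive definite matrices. These operations are Lipschitz near their exact arguments. The constants are uniform, because the parameters and the choices of $E_\ell$ range over a compact set. Thus $N_\ell$ and $\tilde Q^k_{\ell'\ell}$ have error at most $C\delta$.

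The division by $\epsilon|e|/\sqrt3$ raises the error to at most $C\delta/\epsilon$, provided that $\delta\le c\epsilon$. After this division, the exact quantities no longer depend on $\epsilon$. The systems (5) have full rank by the spanning step, so their least-squares solutions are uniformly Lipschitz as well.

Hence $d(\hat x_0,x_0)\le C\delta/\epsilon$ whenever $\delta\le c\epsilon$. In all cases $d(\hat x_0,x_0)^2\wedge1\le C\delta^2/\epsilon^2$, and taking expectations gives the bound.

**Lower Bound.** Fix an interior point $(x_0,\lambda)$ of $\Theta$. Let $U\in\mathcal U$ be the identity except on $\mathcal H_L$, with $\|U-I\|=\eta$. For small $\eta$ we have $(Ux_0,\lambda)\in\Theta$.

Since $X_1$ and $X_L$ are injective, every $R\in O(3)$ satisfies
$$\|Rx_0-Ux_0\|\ge c\big(\|R-I\|_{\mathcal H_1}+\|R-U\|_{\mathcal H_L}\big).$$
Moreover, $\|R-I\|_{\mathcal H_L}\le C\|R-I\|_{\mathcal H_1}$. Hence $d(Ux_0,x_0)\ge c\eta$.

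We compare the movies $(x_0,qx_0)$ and $(Ux_0,qUx_0)$. They differ by $O(\eta)$. They have equal means, because $(U-I)x_0(r)\in\mathcal H_L$ is orthogonal to $1$ and to $q(r)$ when $L>K$. By Lemma 1(b), the first movie has the same second moments as $(Ux_0,Uqx_0)$. Also,
$$\|qUx_0-Uqx_0\|=\epsilon\|[\lambda,U-I]x_0\|\le2\epsilon\eta\|x_0\|.$$
Thus $\|\Lambda_2\|\le C\epsilon\eta$, and Lemma 5 gives
$$\mathrm{KL}\le C\eta^2(\epsilon^2\sigma^{-4}+\sigma^{-6}).$$
Take $\eta^2$ to be a small multiple of $\min\{1,\sigma^6/(M(1+\epsilon^2\sigma^2))\}$, and apply the two-point bound. ∎

### A.5 Proof of Proposition 1

**(a)** Write $g=\partial_r^{m-1}x$. Fix a rational $r_0\in(0,1)$, an integer $n\ge1$, and a function $b$ from a countable set of smooth functions dense in $L^2(S^2)$. Consider the set of $x\in\mathcal X$ such that
$$\big\|s^{-1}(g(r_0+s)-g(r_0))-b\big\|_{L^2(S^2)}<1\quad\text{for some }0<s<\min\{1/n,1-r_0\}.$$
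This set is open, because $x\mapsto g(r)$ is continuous for each $r$.

It is also dense. Let $x\in C_c^\infty(\mathbb B)$, and choose $\chi\in C_c^\infty(0,2)$ with $\chi^{(m-1)}(1)=1$. Add to $x$ the function
$$s^m\chi\big((r-r_0)/s\big)\,\big(b-\partial_r^mx(r_0)\big).$$
Its $H^m$ norm is $O(s^{1/2})$, and the resulting difference quotient at step $s$ is $b+O(s)$.

By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. Let $x$ belong to it, and suppose that $\langle x,w\rangle\in C^m$. The Leibniz rule gives $\langle g,w\rangle\in C^1$. Since $g$ is continuous and $w$ is smooth, the quantity
$$\big\langle s^{-1}(g(r_0+s)-g(r_0)),\,w(r_0)\big\rangle$$
has a finite limit $\alpha$ as $s\downarrow0$. Then $|\langle b,w(r_0)\rangle-\alpha|\le\|w(r_0)\|$ for a dense set of $b$, which forces $w(r_0)=0$. This holds for every rational $r_0$, so $w=0$.

**(b)** Put $\mu=2\lambda+\operatorname{div}v$, $e=\nabla\mu(0)$ and $J=\nabla^2\mu(0)$. The condition $\det(e,Je,J^2e)\ne0$ is open and dense. Assume that it holds. Any symmetry of $D$ fixes $e$ and commutes with $J$, so it is the identity.

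As $r\downarrow0$, Taylor's theorem gives the following limit of differential forms on $S^2$:
$$r^{-3}\,\mathrm d\mu(r)\wedge \mathrm d\mu(2r)\to \mathrm d(e\cdot\omega)\wedge \mathrm d(\omega^\top J\omega).$$
If the limit vanished identically, $J$ would be invariant under rotations about $e$, and $e$ would be an eigenvector. This is excluded, so $D$ is nondegenerate.

**(c)** Let $D$ be degenerate. We claim that all members of $\mathcal S(D)$ are invariant under the rotations about one axis. This is clear if they are all constant, so let $f\in\mathcal S(D)$ be nonconstant.

The covariant derivative of $\nabla_Sf$ along itself is $\frac12\nabla_S|\nabla_Sf|^2$. By degeneracy, it is parallel to $\nabla_Sf$ wherever $\nabla_Sf\ne0$. Hence every nonconstant gradient curve lies on a great circle. By analyticity, $\nabla_Sf$ is tangent to the whole of that circle and has finitely many zeros on it.

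These circles cover the nonempty open set $\{\nabla_Sf\ne0\}$, so there are infinitely many of them. The gradient vanishes wherever two of them meet. Intersecting them with one fixed circle shows that infinitely many pass through a common point $e$.

The derivative of $f$ along rotation about $e$ vanishes on all those circles. It thus has infinitely many zeros on each circle of latitude, and it vanishes identically. For any $g\in\mathcal S(D)$, the identity $\mathrm df\wedge \mathrm dg=0$ shows that $g$ is invariant too. This proves the claim.

The three functions in (3) are therefore invariant. Write $v=\nabla\psi$. Since $r\partial_r\psi=p\cdot v$, the potential $\psi$ is invariant. Hence so are $v$, $\lambda$ and $D$. ∎

### A.6 Proof of Lemma 1

Let $\mathsf P_\ell$ be the Legendre polynomial. By the addition theorem,
$$\iint\rho\rho'\,\Gamma_\ell(x,x')=\int\Psi\cdot(x\otimes x'),\qquad \Psi(p,p')=\frac{(2\ell+1)\rho(r)\rho'(r')\,\mathsf P_\ell(\omega\cdot\omega')}{(4\pi rr')^2}.$$
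The kernel $\Psi$ is smooth, compactly supported, and invariant under simultaneous orthogonal maps of its arguments. Its Fourier transform $\hat\Psi$ is a real Schwartz function with the same invariance.

Embed $\mathbb R^2$ as the plane $p_3=0$. For integrable $F$, polar coordinates give
$$\int_{\mathbb R^3\times\mathbb R^3}F=2\pi\,\mathbb E_R\int_{\mathbb R^2\times\mathbb R^2}F(R^{-1}\xi,R^{-1}\xi')\,|\det(\xi,\xi')|\,d\xi\,d\xi'.$$
Combine this with Plancherel's theorem and the slice identity $\widehat{\Pi Rx}(\xi)=\hat x(R^{-1}\xi)$. We obtain
$$\int\Psi\cdot(x\otimes x')=\mathbb E_R\int W\cdot(\Pi Rx\otimes\Pi Rx'),\qquad \hat W(\xi,\xi')=2\pi|\det(\xi,\xi')|\,\hat\Psi(\xi,\xi').$$
The kernel $W$ is real and square-integrable. The identity holds for Schwartz functions and extends to $\mathcal E$ by continuity.

Let $W=\sum_is_i\,u_i\otimes u_i'$ be a singular value decomposition, and put $Z=\sum_is_i\,y_0(u_i)\,y_\tau(u_i')$. Given $(R,\tau)$, the second-moment operator of each frame has norm at most $\sigma^2+\|\Pi\|^2B^2$. By (C), the series converges in mean square, has the required mean, and satisfies
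$$\mathbb E[Z^2\mid R,\tau]\le(\sigma^2+\|\Pi\|^2B^2)^2\|W\|_2^2.$$
The statistic $Z_0$ is obtained in the same way, from the identity $\int_{\mathbb R^3}F=2\,\mathbb E_R\int_{\mathbb R^2}F(R^{-1}\xi)|\xi|\,d\xi$. This proves (a).

For (b), Schur orthogonality gives
$$\mathbb E[Rx(r\omega)]=\bar x(r),\qquad\mathbb E[Rx(r\omega)\,Rx'(r'\omega')]=\sum_\ell\Gamma_\ell(x,x')(r,r')\,\mathsf P_\ell(\omega\cdot\omega').$$
Both expressions are unchanged when $(x,x')$ is replaced by $(Ux,Ux')$. Applying $\Pi$ and $\Pi\otimes\Pi$ completes the proof. ∎

## References

[1] J. Lehtinen, J. Munkberg, J. Hasselgren, S. Laine, T. Karras, M. Aittala, T. Aila. Noise2Noise: Learning image restoration without clean data. ICML, 2018.

[2] H. Waida, K. Yamazaki, A. Tokuhisa, M. Wada, Y. Wada. Investigating self-supervised image denoising with denaturation. arXiv:2405.01124.

[3] Z. Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. J. Theoret. Biol. 82, 1980.

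[4] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. S. Wein. Estimation under group actions: Recovering orbits from invariants. Appl. Comput. Harmon. Anal. 66, 2023.

[5] E. Abbe, J. M. Pereira, A. Singer. Estimation in the group action channel. ISIT, 2018.

[6] T. Bendory, Y. Khoo, J. Kileel, O. Mickelin, A. Singer. Autocorrelation analysis for cryo-EM with sparsity constraints: Improved sample complexity and projection-based algorithms. arXiv:2209.10531.

[7] T. Bendory, D. Edidin. The sample complexity of sparse multi-reference alignment and single-particle cryo-electron microscopy. arXiv:2210.15727.

[8] T. Bendory, N. Dym, D. Edidin, A. Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354.

[9] N. Sharon, J. Kileel, Y. Khoo, B. Landa, A. Singer. Method of moments for 3-D single particle ab initio modeling with non-uniform distribution of viewing angles. arXiv:1907.05377.

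[10] J. Kileel, O. Mickelin, A. Singer, S. Xu. Two datasets are better than one: Method of double moments for 3-D reconstruction in cryo-EM. arXiv:2511.07438.

[11] T. Bendory, D. Edidin, J. Katz, S. Kreymer, N. Sharon. Provable orbit recovery over SO(3) from the non-uniform second moment. arXiv:2602.20590.

[12] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer, N. Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892.

[13] T. Bhamre, T. Zhang, A. Singer. Orthogonal matrix retrieval in cryo-electron microscopy. arXiv:1412.0494.

[14] R. B. G. Ravelli, H.-K. S. Leiros, B. Pan, M. Caffrey, S. McSweeney. Specific radiation damage can be used to solve macromolecular crystal structures. Structure 11, 2003.

[15] O. Raz, N. Dudovich, B. Nadler. Vectorial phase retrieval of 1-D signals. IEEE Trans. Signal Process. 61, 2013.

[16] P. K. Friz, A. Shekhar. Doob–Meyer for rough paths. Bull. Inst. Math. Acad. Sin. 8, 2013.

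[17] W. Arendt, M. Biegert, A. F. M. ter Elst. Diffusion determines the manifold. J. Reine Angew. Math. 667, 2012.

[18] A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. Math. Stat. Learn. 2, 2019.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[20] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. BIT 12, 1972.
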